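\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Ball}{\mathcal{B}}

\title[Bias Matches the Optimal Error]{The Bias of Nonnegative Mechanisms for Differential Privacy Matches the Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study differentially private mechanisms whose answers to a collection of linear queries must come from a nonnegative histogram, as they do for synthetic data and census microdata. Without this constraint the bias can be zero. We prove that with it, the least possible worst case bias equals the least possible expected error of an unconstrained mechanism, up to a factor polylogarithmic in the size of the data universe. This holds for every collection of queries, every norm and every database size, with no assumption on the variance. In particular, generating one private record that is correct on average is almost as hard as answering all of the queries accurately. We extend the lower bound to mechanisms that use a limited amount of negative weight, and show that a logarithmic factor cannot be avoided. Finally, we consider marginals of large databases with $m$ binary attributes. The optimal bias is $O(1/\varepsilon)$ for one-way marginals, but is $m^{w/2}/\varepsilon$, up to logarithmic factors, for $w$-way marginals with $w\geq 2$ under approximate privacy.
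\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many applications of differential privacy \cite{DR} require the published statistics to be those of an actual population. This is true of every synthetic data generator, and of the system used for the 2020 US Census \cite{TopDown}. The histogram behind the answers must then be nonnegative. Adding centred noise gives unbiased answers but violates this requirement, and enforcing it introduces bias. Bias is a particularly troublesome kind of error, because it remains when independent releases are averaged.

McGlinchey and Mason \cite{MM} studied this effect for a single nonnegative query. They proved that the maximal absolute bias of a post-processed Laplace mechanism is bounded away from zero, and that conditioning an unbiased mechanism with full support to be nonnegative also creates bias. They asked about the optimal bias over all mechanisms, and about the connection with the bounded, constrained queries that arise for census data. For such queries, Zhu, Van Hentenryck and Fioretto \cite{ZVF} showed that the bias of Euclidean projection is caused by nonnegativity, and gave an upper bound for it.

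In this paper we ask how much bias nonnegativity forces on an \emph{arbitrary} collection of linear queries, when \emph{any} private mechanism may be used. The corresponding question for the expected error has a well developed theory. The optimal error has been related to volume \cite{HT}, to hereditary discrepancy \cite{MN, NTZ} and to factorization norms \cite{ENU}; see \cite{NTU} for a recent account. The lower bounds of that theory use the fact that an accurate output reveals a great deal about the database. Small bias has no such direct consequence. A mechanism that returns $n$ copies of one random record may have an error of order $n$ on every run, and yet be almost exactly right on average. One might therefore hope to remove most of the bias by accepting a larger variance. We show that, in the worst case, this cannot be done.

The closest earlier results known to us concern particular queries. Abowd et al.\ \cite{Abowd} proved that, for a histogram together with its total, nonnegativity forces an additional logarithmic factor in the mean squared error of some query. Raskhodnikova, Sivakumar, Smith and Swanberg \cite{RSSS} studied the private generation of one sample that is accurate in total variation. For arbitrary distributions on $N$ points they showed that $\Theta(N/(\alpha\varepsilon))$ observations are needed for accuracy $\alpha$, which is also the cost of privacy for learning the distribution. They obtained a similar result for product distributions. The first of these is a distributional counterpart of our theorem for the histogram query in the $\ell_1$ norm. A different line of work \cite{KMRSSU, NT} gives lower bounds on the variance of unbiased or nearly unbiased private estimators whose range is not constrained.

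\medskip
\emph{Summary of Contributions}

Our main result is Theorem \ref{thm:main}. Fix any linear queries on a universe of $N$ possible records, any norm on the answers and any database size $n$. Let $B^*_{\varepsilon,\delta}(n)$ be the least maximal absolute bias of a nonnegative $(\varepsilon,\delta)$-differentially private mechanism. Let $\Err^*_\varepsilon(n)$ be the least worst case expected error of an unconstrained $\varepsilon$-differentially private mechanism. For $\varepsilon\leq 1$ and $\delta\leq 1/(100n)$ we prove that
\[
\frac{\Err^*_\varepsilon(n)}{C(\log N)^5}\;\leq\; B^*_{\varepsilon,\delta}(n)\;\leq\; 2\Err^*_\varepsilon(n),
\]
where $C$ is an absolute constant. Every lower bound on error is thus, up to this factor, a lower bound on bias. The condition on $\delta$ is optimal up to the constant, since zero bias is possible when $\delta=1/n$. Theorem \ref{thm:signed} extends the lower bound to signed histograms, in terms of their expected negative weight.

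The proof turns a mechanism with small bias into a mechanism with small error. The main step is in Section \ref{sec:sparse}. There we show that if a nonnegative private mechanism with small bias exists, then every possible answer has a short approximate description. In Section \ref{sec:mech} we use these descriptions to build an accurate mechanism from standard components. Section \ref{sec:main} combines the two steps.

In Section \ref{sec:marg} we treat marginals, whose universe is exponentially large, by separate arguments. One-way marginals show that the factor $(\log N)^5$ cannot be replaced by $o(\log N)$. For marginals of any higher order we determine the optimal bias under approximate privacy up to logarithmic factors in the number of attributes and in $1/\delta$.

\section{Background and Notation}
\label{sec:bkgd}

Logarithms are natural, $z_+=\max\{z,0\}$, and $C$ denotes an absolute constant whose value may change. Sums of sets are Minkowski sums.

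The \textbf{universe} $U$ is a set of $N\geq 2$ possible records, and $\mathcal{P}$ is the set of probability vectors on $U$. A database is a tuple $d\in U^n$. We write $d\sim d'$ if $d$ and $d'$ differ in at most one record.

Let $V$ be a finite dimensional real normed space, with closed unit ball $\Ball$ and dual norm $\|\cdot\|_*$. A \textbf{linear query} is given by vectors $a_u\in V$, $u\in U$, not all equal, and is defined by
\[
Q(d)=\sum_{i=1}^n a_{d_i}.
\]
For a collection of counting queries, $a_u$ is the $0/1$ vector that lists the queries satisfied by $u$. Databases of size at most $n$ can be included by adding a null record with $a_u=0$. We put
\[
K=\operatorname{conv}\{a_u:u\in U\},\qquad S=K-K,\qquad k=\dim K\leq N-1.
\]
The set $S$ is convex and symmetric, and $Q(d)-Q(d')\in S$ whenever $d\sim d'$. The \textbf{sensitivity} is $\Delta=\max_{z\in S}\|z\|$. For a positive integer $j$, let $A_j$ be the set of all averages $(a_{u_1}+\dots+a_{u_j})/j$, with repetitions allowed. Thus $|A_j|\leq N^j$.

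A \textbf{mechanism} is a family $X=\{X_d:d\in U^n\}$ of integrable $V$-valued random variables. It is $(\varepsilon,\delta)$-differentially private if
\[
\Prob(X_d\in A)\leq e^{\varepsilon}\,\Prob(X_{d'}\in A)+\delta
\]
for all $d\sim d'$ and all Borel sets $A$. When $\delta=0$ it is called $\varepsilon$-differentially private. Unless otherwise stated we assume that
\begin{equation}\label{eq:params}
0<\varepsilon\leq 1,\qquad 0\leq\delta\leq\frac{1}{100n}.
\end{equation}
We write $g=\lfloor 1/\varepsilon\rfloor$, so that $g\leq 1/\varepsilon\leq 2g$. If $d$ and $d'$ differ in at most $j\leq g$ records, then iterating the definition and integrating over level sets gives
\begin{equation}\label{eq:group}
\E f(X_d)\leq e\,\E f(X_{d'})+ej\delta
\end{equation}
for every Borel function $f$ with values in $[0,1]$.

A mechanism is \textbf{nonnegative} if it takes values in $nK$. This means that its output is the exact answer for some histogram with nonnegative real weights of total $n$. Using a triangulation of $K$, we fix a Borel map $\lambda:nK\to\mathcal{P}$ with
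\begin{equation}\label{eq:lambda}
z=n\sum_{u\in U}\lambda_u(z)a_u\qquad (z\in nK).
\end{equation}

The first quantity below is the vector form of the one studied in \cite{MM}.

\begin{definition}
The \emph{maximal absolute bias} and the \emph{error} of a mechanism $X$ are
\[
B(X)=\max_{d}\|\E X_d-Q(d)\|,\qquad \Err(X)=\max_d\E\|X_d-Q(d)\|.
\]
We write $B^*_{\varepsilon,\delta}(n)$ for the infimum of $B(X)$ over all nonnegative $(\varepsilon,\delta)$-differentially private mechanisms. We write $\Err^*_\varepsilon(n)$ for the infimum of $\Err(X)$ over all $\varepsilon$-differentially private mechanisms, and set $\Err^*_\varepsilon(0)=0$.
\end{definition}

Replacing an output by a nearest point of $nK$, chosen measurably, preserves privacy and at most doubles the distance to $Q(d)$. Since $B(X)\leq\Err(X)$, it follows that
\begin{equation}\label{eq:easy}
B^*_{\varepsilon,\delta}(n)\leq B^*_{\varepsilon,0}(n)\leq 2\Err^*_\varepsilon(n).
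\end{equation}

We shall use the fact that privacy parameters add under adaptive composition \cite{DR}, together with the following two known mechanisms.

\begin{proposition}[Exponential mechanism \cite{MT, DR}]\label{prop:EM}
Let $\mathcal{C}$ be a finite set, and suppose that $|\sigma(d,c)-\sigma(d',c)|\leq 1$ for $d\sim d'$ and $c\in\mathcal{C}$. Choosing $c$ with probability proportional to $\exp(-\varepsilon'\sigma(d,c)/2)$ is $\varepsilon'$-differentially private. For $z\geq 0$, the probability that its score exceeds the minimum by more than $(2/\varepsilon')(\log|\mathcal{C}|+z)$ is at most $e^{-z}$.
\end{proposition}

\begin{proposition}[$K$-norm mechanism \cite{HT}]\label{prop:Knorm}
Let $\|\cdot\|_S$ be the norm on the span of $S$ with unit ball $S$. Let $W$ have density proportional to $\exp(-\varepsilon'\|w\|_S)$ on this span. Then $Q(d)+W$ is $\varepsilon'$-differentially private, and $\varepsilon'\|W\|_S$ has the Gamma distribution with mean and variance $k$.
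\end{proposition}

The mechanism in Proposition \ref{prop:Knorm} is unbiased. All of the bias that we find is therefore due to the constraint on the output.

\section{Bias and sparse approximation}
\label{sec:sparse}

In this section $X$ is a nonnegative $(\varepsilon,\delta)$-differentially private mechanism such that
\begin{equation}\label{eq:hyp}
\E X_d-Q(d)\in\beta\Ball+\nu S\qquad\text{for all } d\in U^n,
\end{equation}
where $\beta,\nu\geq 0$. The main case is $\nu=0$ and $\beta=B(X)$. The parameter $\nu$ is needed only for Theorem \ref{thm:signed}.

\subsection{Bias and a single query}

We begin with a scalar bound. It follows the idea in \cite{MM} of comparing a database with one whose answer lies on the boundary.

\begin{lemma}\label{lem:scalar}
If $j$ is a positive integer with $100\nu\leq j\leq\min\{n,g\}$, then $j\Delta\leq 4\beta$.
\end{lemma}

\begin{proof}
Choose $u,v\in U$ and a linear functional $\theta$ with $\|\theta\|_*=1$ and $\theta(a_u-a_v)=\Delta$. The function $f(z)=\theta(z-na_v)$ maps $nK$ into $[0,n\Delta]$. Let $d'$ consist of $n$ copies of $v$, and obtain $d$ by changing $j$ of them to $u$. By \eqref{eq:hyp} and \eqref{eq:group},
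\[
j\Delta-\beta-\nu\Delta\leq\E f(X_d)\leq e\,\E f(X_{d'})+ej\delta n\Delta\leq e(\beta+\nu\Delta)+\frac{ej\Delta}{100}.
\]
Hence $\bigl(1-(1+2e)/100\bigr)j\Delta\leq(1+e)\beta$, which gives the result.
\end{proof}

\subsection{Resampling the input of a private algorithm}

For the rest of the paper we fix
\[
\eta=\frac1{50},\qquad s=1+\frac{\eta}{\log N},\qquad L=\left\lceil\frac{24(\log N)^2}{\eta^2}\right\rceil,\qquad q=\frac{L(s-1)}{6}.
\]
Note that $1<s<2$ and $e^{-\eta q}\leq N^{-4}$. For a real random variable $w$ write $\|w\|_s=(\E|w|^s)^{1/s}$. The exponent $s$ is chosen so that this norm is almost additive on $N$ nonnegative random variables $w_u$. Indeed, by H\"older's inequality,
\begin{equation}\label{eq:additive}
\sum_{u\in U}\|w_u\|_s\leq N^{1-1/s}\Bigl(\sum_{u}\E w_u^s\Bigr)^{1/s}\leq e^{\eta}\Bigl\|\sum_{u}w_u\Bigr\|_s.
\end{equation}

\begin{lemma}\label{lem:onestep}
Let $f_1,\dots,f_L$ be independent copies of a random variable $f$ with $0\leq f\leq e$ and $\E f^s\leq 1$. Then their average $\xi$ satisfies $\E\xi^q\leq 1$.
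\end{lemma}

\begin{proof}
Put $\kappa=(s-1)/6$. The second derivative of $z^s$ is at least $s(s-1)/e$ on $(0,e]$. As $2e<6$, it follows that
\[
z^s\geq 1+s(z-1)+s\kappa(z-1)^2\qquad(0\leq z\leq e).
\]
Taking expectations gives $\E(f-1)+\kappa\E(f-1)^2\leq 0$. Since $e^y\leq 1+y+y^2$ for $|y|\leq 1$, we obtain $\E e^{\kappa(f-1)}\leq 1$. Finally, $\xi^q\leq e^{q(\xi-1)}=\prod_l e^{\kappa(f_l-1)}$, and the factors are independent.
\end{proof}

Now let $P:U^r\to\mathcal{P}$. We think of $P_u(x)$ as the probability that an algorithm outputs the record $u$ on input $x$. We extend $P$ multilinearly to $\mathcal{P}^r$, so that a distribution in place of an argument means averaging over that argument.

The next result compares inputs drawn from a distribution $p$ with inputs drawn from short lists sampled from $p$. The point is that the length $L$ of the lists does not grow with $r$. The induction over coordinates is modelled on the usual proof of hypercontractivity \cite{Bonami}. Privacy supplies the boundedness needed in Lemma \ref{lem:onestep}.

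\begin{proposition}\label{prop:resample}
Let $1\leq r\leq N$ and $\gamma\geq0$. Suppose that $P:U^r\to\mathcal{P}$ satisfies
\begin{equation}\label{eq:Ppriv}
\sum_{u\in U}\bigl(P_u(x)-eP_u(x')\bigr)_+\leq\gamma\qquad\text{whenever }x\sim x'.
\end{equation}
Let $p\in\mathcal{P}$, and let $Y_{jl}$, for $1\leq j\leq r$ and $1\leq l\leq L$, be independent with distribution $p$. Let $p_j$ be the empirical distribution of the row $Y_{j1},\dots,Y_{jL}$. Define
\[
F_u=P_u(p_1,\dots,p_r),\qquad G_u=\|P_u(x_1,\dots,x_r)\|_s,
\]
where $x_1,\dots,x_r$ are independent with distribution $p$. Then, with probability at least $1-N^{-2}$ over $Y$,
\begin{equation}\label{eq:dom}
\sum_{u\in U}\bigl(F_u-e^{\eta}G_u\bigr)_+\leq e^{2\eta}r\gamma.
\end{equation}
\end{proposition}

\begin{proof}
All norms in this proof are taken over the variables $x_i$, with $Y$ fixed. Define
\begin{align*}
\Phi_{j,u}&=\|P_u(p_1,\dots,p_j,x_{j+1},\dots,x_r)\|_s &&(0\leq j\leq r),\\
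\varphi_{j,u}(y)&=\|P_u(p_1,\dots,p_{j-1},y,x_{j+1},\dots,x_r)\|_s &&(1\leq j\leq r,\ y\in U).
\end{align*}
Then $\Phi_{0,u}=G_u$ and $\Phi_{r,u}=F_u$. Fubini's theorem and Minkowski's inequality give
\begin{equation}\label{eq:FM}
\sum_{y\in U}p(y)\varphi_{j,u}(y)^s=\Phi_{j-1,u}^s,\qquad \Phi_{j,u}\leq\frac1L\sum_{l=1}^L\varphi_{j,u}(Y_{jl}).
\end{equation}

Fix $j$ and $y$, and consider the functions of $(x_j,\dots,x_r)$ given by
\[
w_u=\bigl(P_u(p_1,\dots,p_{j-1},y,x_{j+1},\dots,x_r)-eP_u(p_1,\dots,p_{j-1},x_j,\dots,x_r)\bigr)_+.
\]
By \eqref{eq:Ppriv} and convexity, $\sum_u w_u\leq\gamma$ everywhere. Also $\varphi_{j,u}(y)\leq e\Phi_{j-1,u}+\|w_u\|_s$. Hence \eqref{eq:additive} shows that
\begin{equation}\label{eq:excess}
\sum_u\bigl(\varphi_{j,u}(y)-e\Phi_{j-1,u}\bigr)_+\leq e^\eta\gamma.
\end{equation}

Let $f_{j,u}(y)=\min\{\varphi_{j,u}(y)/\Phi_{j-1,u},\,e\}$, with $f_{j,u}=0$ if $\Phi_{j-1,u}=0$. Let $\xi_{j,u}$ be the average of $f_{j,u}(Y_{jl})$ over $l$. By \eqref{eq:FM} and \eqref{eq:excess}, there are numbers $\zeta_{j,u}\geq0$ such that
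\begin{equation}\label{eq:rec}
\Phi_{j,u}\leq\xi_{j,u}\Phi_{j-1,u}+\zeta_{j,u},\qquad\sum_u\zeta_{j,u}\leq e^\eta\gamma.
\end{equation}

The function $f_{j,u}$ is determined by the first $j-1$ rows of $Y$, and its $s$-th moment under $p$ is at most $1$ by \eqref{eq:FM}. By Lemma \ref{lem:onestep}, the conditional expectation of $\xi_{j,u}^q$ given those rows is at most $1$. Therefore $\E(\xi_{j,u}\cdots\xi_{r,u})^q\leq 1$, and
\[
\Prob\bigl(\xi_{j,u}\cdots\xi_{r,u}>e^\eta\bigr)\leq e^{-\eta q}\leq N^{-4}.
\]
There are at most $N^2$ pairs $(j,u)$. So with probability at least $1-N^{-2}$, all of these products are at most $e^\eta$. Iterating \eqref{eq:rec} then gives $F_u\leq e^\eta\bigl(G_u+\sum_j\zeta_{j,u}\bigr)$ for every $u$, and \eqref{eq:dom} follows.
\end{proof}

\subsection{Small bias implies sparse approximation}

We now approximate each point of $K$ by an empirical average, as in Maurey's method \cite{Pisier}. That method usually needs a geometric assumption on the norm. Here the mechanism $X$ takes the place of that assumption. For each direction, we fill the database with a record that is extreme in that direction. Measured from this record, the corresponding scalar query is nonnegative on all of $U$, so that the one-sided bound \eqref{eq:dom} can be applied.

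\begin{proposition}\label{prop:sparse}
If $r$ is an integer with $1\leq r\leq N$ and $100\nu\leq rg\leq n$, then
\[
K\subseteq A_{rL}+\frac18S+\frac{3\beta}{rg}\Ball.
\]
\end{proposition}

\begin{proof}
For $v\in U$ and $x\in U^r$, let $d(v,x)$ consist of $g$ copies of each of $x_1,\dots,x_r$, in this order, followed by $n-rg$ copies of $v$. With $\lambda$ as in \eqref{eq:lambda}, define
\[
P^v_u(x)=\E\lambda_u\bigl(X_{d(v,x)}\bigr).
\]
For $x\sim x'$, apply \eqref{eq:group} to $f=\sum_{u\in A}\lambda_u$, where $A=\{u:P^v_u(x)>eP^v_u(x')\}$. This shows that each $P^v$ satisfies \eqref{eq:Ppriv} with $\gamma=eg\delta$. By \eqref{eq:params}, $n\gamma\leq eg/100$.

Let $\mu=\sum_u p(u)a_u$ be any point of $K$. There are only $N$ choices of $v$, so by Proposition \ref{prop:resample} we can fix one array $Y$ for which \eqref{eq:dom} holds for every $P^v$. Let $\hat\mu\in A_{rL}$ be the average of the vectors $a_{Y_{jl}}$.

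Let $\theta$ be any linear functional on $V$, and choose $v$ to minimise $\theta(a_v)$. Put
\[
h=\max_{z\in S}\theta(z),\qquad c_u=\theta(a_u-a_v)\in[0,h],\qquad b=\beta\|\theta\|_*+\nu h.
\]
Applying $\theta$ to \eqref{eq:hyp} for the database $d(v,x)$ gives
\begin{equation}\label{eq:thetabias}
\Bigl|n\sum_uP^v_u(x)c_u-g\sum_{j=1}^rc_{x_j}\Bigr|\leq b\qquad\text{for all }x\in U^r.
\end{equation}
Let $F_u$ and $G_u$ be those associated with $P^v$. We average \eqref{eq:thetabias} over independent $x_j$ with distributions $p_j$, and then use \eqref{eq:dom} and $0\leq c_u\leq h$. The result is
\begin{equation}\label{eq:first}
rg\,\theta(\hat\mu-a_v)\leq n\sum_uF_uc_u+b\leq e^\eta n\sum_uG_uc_u+e^{2\eta}\frac{e}{100}\,rgh+b.
\end{equation}

Next let the $x_j$ be independent with distribution $p$, and put $\bar c=\E c_{x_1}=\theta(\mu-a_v)\leq h$. Then
\[
\|c_{x_1}\|_s\leq\bar c^{\,1/s}h^{1-1/s}\leq\bar c+(s-1)h.
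\]
By \eqref{eq:additive}, \eqref{eq:thetabias} and Minkowski's inequality,
\begin{equation}\label{eq:second}
n\sum_uG_uc_u\leq e^\eta\Bigl\|n\sum_uP^v_u(x)c_u\Bigr\|_s\leq e^\eta\bigl(rg\,(\bar c+(s-1)h)+b\bigr).
\end{equation}
We substitute \eqref{eq:second} in \eqref{eq:first}, divide by $rg$ and subtract $\bar c$. As $\nu\leq rg/100$, we find that
\[
\theta(\hat\mu-\mu)\leq\left[e^{2\eta}-1+e^{2\eta}\Bigl(s-1+\frac e{100}\Bigr)+\frac{1+e^{2\eta}}{100}\right]h+\frac{(1+e^{2\eta})\beta}{rg}\|\theta\|_*.
\]
Since $e^{2\eta}<1.041$ and $s-1<0.029$, the quantity in square brackets is less than $1/8$. Thus
\[
\theta(\hat\mu-\mu)\leq\frac h8+\frac{3\beta}{rg}\|\theta\|_*\qquad\text{for every }\theta.
\]
The right side is the support function of the compact, convex, symmetric set $\frac18S+\frac{3\beta}{rg}\Ball$. This set therefore contains $\mu-\hat\mu$.
\end{proof}

\section{Accurate mechanisms from sparse approximations}
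\label{sec:mech}

Blum, Ligett and Roth \cite{BLR} apply the exponential mechanism to a net of small databases. A single application is not enough here, because Proposition \ref{prop:sparse} leaves a remainder in a multiple of $S$. We therefore proceed in rounds and halve this remainder each time. Repeated shrinking of a confidence region is a familiar device in private estimation \cite{BDKU}, and our score is a variant of inverse sensitivity \cite{AD}. Put
\begin{equation}\label{eq:Lambda}
\Lambda=(\log N)^3\log^2\bigl(2+\min\{\varepsilon n,k\}\bigr).
\end{equation}
Since $k<N$, we have $\Lambda\leq C(\log N)^5$.

\begin{proposition}\label{prop:mech}
Let $t\geq0$. Suppose that
\begin{equation}\label{eq:sparse}
K\subseteq A_{rL}+\frac18S+\frac{t}{rg}\Ball
\end{equation}
for every integer $r$ with $1\leq r\leq k$ and $rg\leq n$. Then
\[
\Err^*_\varepsilon(n)\leq C\Lambda\,\bigl(t+\Delta\min\{n,g\}\bigr).
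\]
\end{proposition}

\begin{proof}
Fix $v\in U$. The constant output $na_v$ has error at most $n\Delta$, so we may assume that $n>g$. Set
\[
R_0=\min\Bigl\{n,\frac{4k}\varepsilon\Bigr\},\quad T=\lceil\log_2(2+\varepsilon R_0)\rceil,\quad\varepsilon'=\frac{\varepsilon}{2T},\quad R_*=\frac{16L\log N}{\varepsilon'}.
\]
Let $R_j=2^{-j}R_0$ and $\tau=4tR_*/g$. Let $J$ be the least $j\geq0$ with $R_j<R_*$. Then $J\leq T$, because $R_T<1/\varepsilon$.

We construct private estimates $Z_0,\dots,Z_J$ in the affine hull of $nK$, together with random numbers $\rho_j\geq0$ such that
\begin{equation}\label{eq:inv}
Q(d)-Z_j\in\rho_jS+j\tau\Ball.
\end{equation}
The $\rho_j$ are not released. We keep track of the excess $D_j=(\rho_j-R_j)_+$.

\emph{The initial estimate.} If $R_0=n$, take $Z_0=na_v$ and $\rho_0=n$, so that $D_0=0$. Otherwise take $Z_0=Q(d)+W$ from Proposition \ref{prop:Knorm} with parameter $\varepsilon/2$, and let $\rho_0=\|W\|_S$. Then $D_0=(2/\varepsilon)(\Gamma-2k)_+$, where $\Gamma$ has mean and variance $k$. As $(\Gamma-2k)_+\leq(\Gamma-k)^2/(4k)$, we have $\E D_0\leq1/\varepsilon$ in both cases.

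\emph{One round.} For $0\leq j<J$ put $r_j=\lfloor R_j/R_*\rfloor\geq1$. Then $r_j\geq R_j/(2R_*)$. Also $r_j\leq\varepsilon R_0/32\leq\min\{k,\varepsilon n\}$, so \eqref{eq:sparse} holds for $r_j$. Define
\[
\mathcal{C}_j=R_j\bigl(A_{r_jL}-A_{r_jL}\bigr).
\]
Counting its elements, and applying \eqref{eq:sparse} to both terms of $S=K-K$, we obtain
\begin{equation}\label{eq:net}
\log|\mathcal{C}_j|\leq2r_jL\log N\leq\frac{\varepsilon'R_j}8,\qquad R_jS\subseteq\mathcal{C}_j+\frac{R_j}4S+\tau\Ball.
\end{equation}
Given $Z_j$, assign to $c\in\mathcal{C}_j$ the score
\[
\sigma(d,c)=\min\bigl\{\rho\geq0:Q(d)-Z_j-c\in\rho S+(j+1)\tau\Ball\bigr\}.
\]
The score is finite, because $Q(d)-Z_j-c$ lies in the span of $S$. It changes by at most $1$ between adjacent databases, because $Q(d)-Q(d')\in S$. Choose $c$ by the exponential mechanism with parameter $\varepsilon'$, and set $Z_{j+1}=Z_j+c$ and $\rho_{j+1}=\sigma(d,c)$. Then \eqref{eq:inv} holds for $j+1$.

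Since $\rho_jS\subseteq D_jS+R_jS$, it follows from \eqref{eq:inv} and \eqref{eq:net} that some candidate has score at most $D_j+R_j/4$. Also $(2/\varepsilon')\log|\mathcal{C}_j|\leq R_j/4$. By Proposition \ref{prop:EM}, conditionally on the earlier rounds,
\[
\Prob\bigl(\rho_{j+1}>D_j+R_{j+1}+2z/\varepsilon'\bigr)\leq e^{-z}\qquad(z\geq0).
\]
Hence $\E D_{j+1}\leq\E D_j+2/\varepsilon'$.

\emph{The output.} We release $Z_J$. The total privacy parameter is at most $\varepsilon/2+T\varepsilon'=\varepsilon$. By \eqref{eq:inv},
\[
\E\|Z_J-Q(d)\|\leq\Delta\Bigl(R_*+\frac1\varepsilon+\frac{2T}{\varepsilon'}\Bigr)+T\tau\leq CT^2L(\log N)(\Delta g+t).
\]
As $T^2L\log N\leq C\Lambda$, this completes the proof.
\end{proof}

\section{Bias is as large as error for nonnegative mechanisms}
\label{sec:main}

\subsection{Bias and nonnegative histograms}

We can now prove our main result.

\begin{theorem}\label{thm:main}
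There is an absolute constant $C$ with the following property. For every linear query on a universe of size $N$, every norm, every $n\geq1$, every $0<\varepsilon\leq1$ and every $0\leq\delta\leq1/(100n)$,
\[
\frac{\Err^*_\varepsilon(n)}{C\Lambda}\leq B^*_{\varepsilon,\delta}(n)\leq2\Err^*_\varepsilon(n),
\]
where $\Lambda=O((\log N)^5)$ is given by \eqref{eq:Lambda}.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:easy}. For the lower bound, let $X$ be any nonnegative $(\varepsilon,\delta)$-differentially private mechanism. It satisfies \eqref{eq:hyp} with $\beta=B(X)$ and $\nu=0$. By Proposition \ref{prop:sparse}, the hypothesis of Proposition \ref{prop:mech} holds with $t=3B(X)$. By Lemma \ref{lem:scalar}, $\Delta\min\{n,g\}\leq4B(X)$. Hence $\Err^*_\varepsilon(n)\leq C\Lambda B(X)$.
\end{proof}

\begin{corollary}\label{cor:one}
Assume \eqref{eq:params}. Suppose that an $(\varepsilon,\delta)$-differentially private algorithm outputs a single record $u(d)$, with $\|\E a_{u(d)}-Q(d)/n\|\leq\alpha$ for all $d\in U^n$, where $\alpha>0$. Then there is an $\varepsilon$-differentially private algorithm that outputs a distribution $\hat p\in\mathcal{P}$ with
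\[
\E\Bigl\|\sum_u\hat p(u)a_u-\frac{Q(d)}n\Bigr\|\leq C\Lambda\alpha\qquad\text{for all }d\in U^n.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $X_d=na_{u(d)}$. This gives a mechanism with error at most $C\Lambda n\alpha$. Move its output to a nearest point of $nK$ and apply $\lambda$.
\end{proof}

\textbf{Remark:} By Jensen's inequality, the average of any number of independent runs of $X$ has error at least $B(X)$. Thus, in the worst case, averaging arbitrarily many synthetic databases from one generator improves on a single optimal release by at most a polylogarithmic factor. For the unconstrained mechanism of Proposition \ref{prop:Knorm}, the error of the average tends to zero.

\textbf{Remark:} The restriction on $\delta$ is needed. If $I$ is uniform on $\{1,\dots,n\}$, then $X_d=na_{d_I}$ is nonnegative, unbiased and $(0,1/n)$-differentially private.

\textbf{Remark:} When $\delta=0$ the total weight need not be exactly $n$. Suppose that an $\varepsilon$-differentially private algorithm, with $\varepsilon\leq1/2$, outputs a nonnegative histogram with finite mean $M(d)\neq0$. Let $|M(d)|$ be the total of this mean. Each coordinate of $M$ changes by a factor of at most $e^\varepsilon$ between adjacent databases. Returning $na_u$ with probability $M_u(d)/|M(d)|$ is therefore $2\varepsilon$-differentially private, and changes the expected answer by at most $\bigl|n-|M(d)|\bigr|\max_u\|a_u\|$. For counting queries that include the total, in the maximum norm, the original bias is thus at least $\Err^*_{2\varepsilon}(n)/(C\Lambda)$.

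\subsection{Bias and signed histograms}

We next ask how much negative weight must be allowed before the bias can be reduced. For $z$ in the affine hull of $nK$, let
\[
\operatorname{neg}(z)=\min\{\rho\geq0:z\in nK+\rho S\}.
\]
Since $nK+\rho S=(n+\rho)K-\rho K$, this is the least total negative weight in a signed histogram with total $n$ and answer $z$.

\begin{theorem}\label{thm:signed}
Assume \eqref{eq:params}. Let $X$ be an $(\varepsilon,\delta)$-differentially private mechanism with values in the affine hull of $nK$, and suppose that $\E\operatorname{neg}(X_d)\leq\nu$ for all $d$. Then
\[
B(X)\geq\frac{\Err^*_\varepsilon(n)}{C\Lambda}-\Err^*_\varepsilon\bigl(\lceil100\nu\rceil\bigr).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} we may assume that $\nu>0$. Post-process $X_d$ to a point $X'_d\in nK$ with $X_d-X'_d\in\operatorname{neg}(X_d)S$. Then $\E(X_d-X'_d)\in\nu S$, so $X'$ satisfies \eqref{eq:hyp} with $\beta=B(X)$.

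Let $n'=\lceil100\nu\rceil$ and take any $\beta'>2\Err^*_\varepsilon(n')$. By \eqref{eq:easy} there is a nonnegative $\varepsilon$-differentially private mechanism $X''$ on $U^{n'}$ with $B(X'')\leq\beta'$.

Consider $1\leq r\leq k$ with $rg\leq n$. If $rg\geq100\nu$, we apply Proposition \ref{prop:sparse} to $X'$. Otherwise $rg\leq n'$, and we apply it to $X''$, with $n'$ in place of $n$ and $0$ in place of $\nu$. In both cases \eqref{eq:sparse} holds with $t=3(\beta+\beta')$. The same case distinction in Lemma \ref{lem:scalar}, with $j=\min\{n,g\}$, gives $\Delta\min\{n,g\}\leq4(\beta+\beta')$. Proposition \ref{prop:mech} now yields $\Err^*_\varepsilon(n)\leq C\Lambda(\beta+\beta')$. Letting $\beta'$ decrease to $2\Err^*_\varepsilon(n')$ completes the proof.
\end{proof}

\textbf{Remark:} Suppose that the optimal error grows like a fixed positive power of the database size, for sizes up to $n$. Then the lower bound of Theorem \ref{thm:main} persists until the expected negative weight is within a polylogarithmic factor of the whole population.

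\section{Bias and marginal queries}
\label{sec:marg}

In this section $U=\{0,1\}^m$ and we use the maximum norm. The \textbf{$w$-way marginal query} has one coordinate for each nonempty set $I$ of at most $w$ attributes and each pattern in $\{0,1\}^I$. That coordinate counts the records that agree with the pattern on $I$. Here $\log N$ is of order $m$, so the factor $\Lambda$ is large, and we argue directly.

\subsection{One-way marginals}

For these queries, bias can be traded for variance. We sample the attributes independently, and then make the distribution private by a Lipschitz envelope, in the spirit of \cite{BCSZ}.

\begin{proposition}\label{prop:oneway}
Let $w=1$, $m\geq4$, $0<\varepsilon\leq1$ and $n\geq48m^2/\varepsilon$. Then
\[
B^*_{\varepsilon,0}(n)\leq\frac3\varepsilon,\qquad\Err^*_\varepsilon(n)\geq\frac m{16\varepsilon}.
\]
In particular, the factor $\Lambda$ in Theorem \ref{thm:main} cannot be replaced by $o(\log N)$.
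\end{proposition}

\begin{proof}
The error bound is the standard packing argument \cite{HT}. Let $j=\lfloor m/(2\varepsilon)\rfloor\geq m/(4\varepsilon)$. For each $z\in U$, take the database with $j$ copies of $z$ followed by zero records. Any two of these $2^m$ databases differ in $j$ records, and their answers are at distance $j$. If $\Err(X)<j/4$, each output lies in the open ball of radius $j/2$ about its true answer with probability more than $1/2$. These balls are disjoint, so privacy gives $2^{m-1}e^{-\varepsilon j}\leq1$. This is false for $m\geq4$.

For the bias bound, put $\kappa=\varepsilon/2$ and $\tilde n=n+2/\kappa$. Let $c_{i,b}(d)$ be $1/\kappa$ plus the number of records whose $i$-th attribute is $b$. Define
\[
\pi_d(z)=\prod_{i=1}^m\frac{c_{i,z_i}(d)}{\tilde n},\qquad\psi_d(z)=\max_{d'\in U^n}e^{-\kappa\operatorname{dist}(d,d')}\pi_{d'}(z),
\]
where $\operatorname{dist}$ is the Hamming distance. Then $\pi_d\in\mathcal{P}$ and $\psi_d\geq\pi_d$. Moreover $\psi_d\leq e^\kappa\psi_{d'}$ for $d\sim d'$. The mechanism that returns $na_z$ with probability proportional to $\psi_d(z)$ is therefore nonnegative and $\varepsilon$-differentially private.

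We now bound the total mass of $\psi_d$. Let $y_i=1/(\kappa c_{i,z_i}(d))\in(0,1]$, and let $\sigma_l$ be the $l$-th elementary symmetric polynomial in $y_1,\dots,y_m$. Each count changes by at most $\operatorname{dist}(d,d')$, so
\[
\frac{\psi_d(z)}{\pi_d(z)}\leq\sup_{t\geq0}e^{-t}\prod_i(1+ty_i)\leq\max\{1,\sigma_1\}+\sum_{l\geq2}l!\,\sigma_l.
\]
As $y_i\leq1$, we have $\sigma_1^2\leq\sigma_1+2\sigma_2$, and hence $\max\{1,\sigma_1\}\leq1+2\sigma_2$. Under $\pi_d$ the $y_i$ are independent with mean $2/(\kappa\tilde n)$. Thus $\E[l!\,\sigma_l]\leq\omega^l$, where $\omega=4m/(\varepsilon n)\leq1/2$. It follows that
\[
\sum_z\psi_d(z)\leq1+3\omega^2\leq1+\frac1{\varepsilon n}.
\]
The normalised distribution is therefore within total variation distance $1/(\varepsilon n)$ of $\pi_d$. Sampling from $\pi_d$ itself would give a bias of at most $1/\kappa=2/\varepsilon$ in each count. The bias of our mechanism is thus at most $3/\varepsilon$.
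\end{proof}

\subsection{Marginals of higher order}

This trade is no longer possible once pairs of attributes are counted. Two-way marginals can check that a record is a valid encoding of a shorter string, and a nonnegative mechanism with small bias must respect these checks. The use of marginals to force synthetic records to be valid encodings is due to Ullman and Vadhan \cite{UV}, who used it to prove computational hardness.

\begin{theorem}\label{thm:marg}
For each $w\geq2$ there are constants $c_w,C_w>0$ such that, if \eqref{eq:params} holds, $m\geq4w$ and $n\geq m^w/\varepsilon$, then
\[
B^*_{\varepsilon,\delta}(n)\geq\frac{c_w\,m^{w/2}}{\varepsilon\log m}.
\]
If also $\delta>0$, then $B^*_{\varepsilon,\delta}(n)\leq C_w\,m^{w/2}\sqrt{\log m\,\log(1/\delta)}/\varepsilon$.
\end{theorem}

\begin{proof}
The query has $O_w(m^w)$ coordinates and Euclidean sensitivity $O_w(m^{w/2})$. The Gaussian mechanism \cite{DR} therefore adds noise of standard deviation $O_w(m^{w/2}\sqrt{\log(1/\delta)}/\varepsilon)$ to each coordinate. Moving its output to a nearest point of $nK$ gives the upper bound.

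For the lower bound, let $\ell\geq1$ be the largest integer with $w2^{\ell+1}\leq m$. Label $w2^{\ell+1}$ of the attributes as $z_{i,\alpha}$ and $t_{i,\alpha}$, where $1\leq i\leq w$ and $\alpha\in\mathbb{F}_2^\ell$. If $\alpha$ has at least two nonzero coordinates, write $\alpha=\alpha'+\alpha''$, where $\alpha''$ is the standard basis vector at its last nonzero coordinate. We call the following functions of a record \emph{checks}:
\[
z_{i,0}\qquad\text{and}\qquad\bigl(z_{i,\alpha'}+z_{i,\alpha''}-z_{i,\alpha}-2t_{i,\alpha}\bigr)^2.
\]
Each check takes nonnegative integer values. It is a linear combination of indicators of one-way and two-way cells, with coefficients of total absolute value at most $25$.

For $y=(y_1,\dots,y_w)\in(\mathbb{F}_2^\ell)^w$, define a record $\operatorname{enc}(y)$ by $z_{i,\alpha}=\langle\alpha,y_i\rangle\bmod2$, and by $t_{i,\alpha}=z_{i,\alpha'}z_{i,\alpha''}$ where this is defined. All other attributes are zero. Every check vanishes on these records. Conversely, for any record $u$, let $\operatorname{dec}(u)\in(\mathbb{F}_2^\ell)^w$ list its attributes $z_{i,\alpha}$ at the standard basis vectors $\alpha$. Following the chain $\alpha,\alpha',\dots$ shows that $z_{i,\alpha}=\langle\alpha,\operatorname{dec}(u)_i\rangle\bmod 2$, unless one of at most $\ell$ checks, determined by $(i,\alpha)$, is nonzero at $u$.

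Let $X$ be a nonnegative $(\varepsilon,\delta)$-differentially private mechanism, and put $B=B(X)$. Let $d$ consist of encoded records, with $h_d(y)$ copies of $\operatorname{enc}(y)$. Define
\[
M_d(u)=n\,\E\lambda_u(X_d),\qquad\bar M_d(y)=\sum_{u:\operatorname{dec}(u)=y}M_d(u).
\]
The marginals of $M_d$ are within $B$ of those of $d$. Since $M_d\geq0$, the records at which a given check is nonzero have total $M_d$-weight at most $25B$.

Fix $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_w)$. The function $(-1)^{z_{1,\alpha_1}+\dots+z_{w,\alpha_w}}$ is a signed sum of the indicators of $2^w$ cells. It agrees with $(-1)^{\langle\boldsymbol\alpha,\operatorname{dec}(u)\rangle}$ outside a set of $M_d$-weight at most $25w\ell B$. Therefore
\[
\Bigl|\sum_y\bigl(\bar M_d(y)-h_d(y)\bigr)(-1)^{\langle\boldsymbol\alpha,y\rangle}\Bigr|\leq B':=(2^w+50w\ell)B.
\]
Put $H=2^{w\ell}$. Parseval's identity and the Cauchy--Schwarz inequality give
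\begin{equation}\label{eq:parseval}
\frac1H\sum_y|\bar M_d(y)-h_d(y)|\leq\frac{B'}{\sqrt H}.
\end{equation}

We now choose $d$ at random. Reserve a block of $g$ positions for each $y\neq0$, which is possible as $Hg\leq n$. Independently for each such $y$, fill its block with $\operatorname{enc}(y)$ or with $\operatorname{enc}(0)$, with equal probability. Fill the other positions with $\operatorname{enc}(0)$.

Suppose that $d^1$ and $d^0$ differ only in the block of $y$, with $h_{d^1}(y)=g$ and $h_{d^0}(y)=0$. By \eqref{eq:group}, $\bar M_{d^1}(y)\leq e\bar M_{d^0}(y)+eg/100$. Hence $|\bar M_{d^1}(y)-g|+|\bar M_{d^0}(y)|\geq g/3$. The expectation of the left side of \eqref{eq:parseval} is therefore at least $(1-1/H)g/6\geq g/12$, and so $B'\geq g\sqrt H/12$. Since $\sqrt H\geq(m/(4w))^{w/2}$ and $\ell\leq\log_2m$, the result follows.
\end{proof}

\section{Conclusions and Discussion}
\label{sec:conc}

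For one nonnegative query, the results of \cite{MM} show that the natural constructions cannot avoid bias. We have shown that, for any linear queries and any nonnegative mechanism, the worst case bias is at least the whole optimal error, up to a polylogarithmic factor in the size of the universe. In practical terms, neither a better post-processing rule nor a larger variance can give synthetic data a worst case bias much smaller than this error. An agency that needs nearly unbiased statistics on every database must also publish answers that no population could have produced. These are worst case statements, and they do not rule out small bias when all of the counts are large.

Several questions remain. The largest possible ratio of optimal error to optimal bias is at least of order $\log N$ and at most of order $(\log N)^5$, and we have not determined the correct power. The mechanism of Section \ref{sec:mech} searches exponentially large sets, and we do not know whether an efficient mechanism with small bias can be converted efficiently into one with small error when the universe is given implicitly. Finally, Section \ref{sec:marg} shows that, on exponentially large universes, the bias may be either negligible or comparable to the error. It would be interesting to find a condition on the faces of $K$ that separates these two cases.

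\end{document}
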